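# On the Query Complexity of Incremental Methods for Large Convex Sums With Low-Rank Components: Known Subspaces Give a Rate Sublinear in the Rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Incremental quasi-Newton methods learn each component of a finite sum one direction at a time. For components that depend on $r$ linear features, the best known query bounds that are free of condition numbers are likewise linear in $r$. We show that this dependence can be beaten for large sums. Consider an average of $N$ convex Lipschitz functions on $\mathbb R^d$, each depending on $x$ through a known linear map, and let $r$ be the average rank of these maps. We give a randomized incremental method that reaches relative accuracy $\epsilon$ with $\tilde O(Nr^{2/3})+\mathrm{poly}(d,\log N,\log(1/\epsilon))$ component queries. When $N$ exceeds this polynomial, the work amounts to $\tilde O(r^{2/3})$ passes over the data. The bound concerns queries, and we make no claim about running time. We also prove two lower bounds, at inverse polynomial accuracy and for $r\ge C\log N$. With known maps, $\tilde\Omega(N\sqrt r)$ queries are necessary. With unknown maps, $\Omega(Nr/\log r)$ queries are necessary if $d\ge r^9$ and $N\ge r^{19}$. Knowledge of the subspaces is therefore essential for the improvement.

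**INDEX TERMS** incremental optimization, finite sums, low-rank components, rank-one matrices, oracle complexity.

## I. INTRODUCTION

Many large-scale learning problems have the form
$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\varphi_i(P_ix),\quad P_i\in\mathbb R^{r_i\times d},\tag{1}$$
with convex $\varphi_i$. We write $r$ for the average of the ranks $r_i$, and we call $N$ component queries a *pass*.

Chen, Lam and Chan [1] analyze the cubic regularized symmetric rank-1 (SR1) method of [2] and propose an incremental version of it. That version keeps one matrix per component, adds positive rank-one terms to it, and visits the components cyclically. Their rate for the batch method allows $d$ non-superlinear steps in every window, because a secant pair reveals curvature in only one direction. To save memory they also merge samples into blocks. In logistic regression a block of $r$ samples has the form (1) with rank at most $r$. This raises the question studied here: must a method whose cost is free of condition numbers query each component about $r$ times?

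Existing results are consistent with a positive answer. The incremental quasi-Newton methods of [3], [4] have local guarantees and learn their matrices by low-rank updates, as partitioned methods do [5]. Accelerated variance reduction costs $\tilde O(N+\sqrt{N\kappa})$ queries on smooth problems with condition number $\kappa$ [6], [7]. Cutting-plane methods remove $\kappa$ at the price of $\tilde O(Nd)$ queries [8].

The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [9]. When each $P_i$ selects coordinates, they obtain $O(Nr\log(Nr/\epsilon))$ queries. This is essentially optimal when the components act on disjoint coordinates, so that $d=Nr$. Later work studies communication cost [10] and the running time of the case $r=2$ [11]. To our knowledge, no high-accuracy query bound sublinear in $r$ has been published.

This paper makes three contributions.

- For known $P_i$, we give a method using $\tilde O(Nr^{2/3})+\mathrm{poly}(d,\log N,\log(1/\epsilon))$ queries (*Theorem 1*). It needs neither smoothness nor strong convexity, and it improves on [9] by a factor $r^{1/3}$, up to logarithms, when $N$ exceeds that polynomial.
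- For known $P_i$ and $r\ge C\log N$, every method needs $\tilde\Omega(N\sqrt r)$ queries (*Theorem 2*).
- For unknown $P_i$, every method needs $\Omega(Nr/\log r)$ queries if $d\ge r^9$ and $r^{19}\le N\le e^{r/C}$ (*Theorem 3*). This applies in particular to all black-box incremental quasi-Newton methods.

Like the incremental method of [1], ours keeps for each component a sum of positive rank-one matrices. These matrices are not learned from the component's own secant pairs. They are generated by pairs of points shared by all components, and they are verified by a few random queries. A component is revisited only when its own view of the iterates has drifted.

Several ingredients have precedents. Sampling most constraints and treating the violators exactly is due to Clarkson [12]. Linearizing at an anchor is the device of variance reduction [13]. Inner and outer approximations of components are used in [9], and determinant maximization is classical in optimal design [14]. The exponent $2/3$ arises from the same balance as in ball acceleration [15], [16]. The lower bounds adapt the chains of [7] and the wall of [15].

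The results have limits. The additive polynomial has large degree, and the auxiliary convex programs are not claimed to be solvable in polynomial time. The gap between $\sqrt r$ and $r^{2/3}$ remains open. We report no experiments.

Section II defines the algorithm and Section III analyzes it. Section IV proves the lower bounds, and Section V concludes.

*Mathematical Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathbb B$ is the unit ball of the appropriate dimension, $e_j$ is a coordinate vector, and $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Omega$ hide powers of $\log(Nd/\epsilon)$.

## II. ALGORITHM DEFINITION

### A. ASSUMPTIONS AND PARAMETERS

A query $(i,y)$ returns $\varphi_i(y)$ and a subgradient of $\varphi_i$ at $y$.

*Assumption 1:* The maps $P_i$ are known, with $1\le r_i\le d$ and $\|P_i\|\le1$.

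*Assumption 2:* Each $\varphi_i:\mathbb R^{r_i}\to\mathbb R$ is convex. We know $x_0$, $D$ and $L$ such that $f$ has a minimizer $x^*\in x_0+D\mathbb B$, and $\varphi_i$ is $L$-Lipschitz on $P_ix_0+D\mathbb B$.

For $\epsilon\in(0,1)$, an *$\epsilon$-solution* is a point with $f(x)-f^*\le\epsilon LD$. Set
$$n=\lceil16\ln(2/\epsilon)\rceil,\qquad \Lambda=\lceil C_0\ln(2Ndn)\rceil,\qquad \omega=\sqrt\Lambda,$$
$$R=4\cdot10^6\,r\Lambda^2,\qquad R_0=4\cdot10^6\,d^2\Lambda^2,$$
$$q=\frac1{nR_0^7},\qquad \theta=\frac{80R_0^2}{q},\qquad \lambda=128\,\theta R_0^2 .$$
Let $T$ be the power of two in $[32R_0,64R_0)$. The absolute constant $C_0$ is chosen so large that each of the finitely many polynomials in $N,R_0,n$ occurring below is at most $e^{\Lambda/10}$.

### B. STAGES

The method runs $n$ stages. Between stages it changes coordinates affinely in $\mathbb R^d$ and in each $\mathbb R^{r_i}$, and it rescales function values. We keep the same symbols after each change. It also maintains a growing set $J$ of *exceptional* components.

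A stage begins by querying every component at $0$. Let $h_i\ge0$ be $\varphi_i$ minus the resulting linearization, and let $\ell$ be the average of these linearizations composed with the $P_i$. Then $f=\ell+\operatorname{avg}_ih_i\circ P_i$. Every stage starts with the following properties.

- **(S1)** $f\le f^*+1$ on $\mathbb B$.
- **(S2)** $\|P_i\|\le1$ for all $i$, and $x^*\in K_0:=\{x:\|x\|\le R_0,\ \operatorname{avg}_i\|P_ix\|\le R\}$.
- **(S3)** $h_i\le\theta$ on $\mathbb B$ for every $i\notin J$.

For the first stage, move $x_0$ and the points $P_ix_0$ to the origin, divide lengths by $D$ and values by $2LD$, and take $J=\emptyset$.

A *tangent* of $h_i$ at $y$ is an affine minorant of $h_i$ that is exact at $y$.

### C. STATES AND THE MASTER PROBLEM

Put $P_0=I$ and $\Gamma(y)=yy^T/\|y\|$, with $\Gamma(0)=0$. A pair $x,x'\in\mathbb R^d$ defines an *atom* $(m,A_0,\dots,A_N)$ by
$$m=\tfrac12(x+x'),\qquad \delta=\tfrac12(x-x'),\qquad A_i=\Gamma(P_i\delta).$$
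For a compact convex set $K\subseteq K_0$, let $\mathcal Z(K)$ be the convex hull of the atoms with $x,x'\in K$. Its elements $X=(m,A_0,\dots,A_N)$ are called *states*. Define
$$X_0=[m,\;A_0],\qquad X_i=[P_im,\;A_i,\;P_iA_0]\quad(i\ge1),$$
$$X_i[\xi]=P_im+[A_i,\;P_iA_0]\,\xi,\qquad \xi\in\mathbb R^{r_i+d}.$$
Thus $X_i$ is the view that component $i$ has of the state. Write $\|X\|_s=(\operatorname{avg}_i\|X_i\|_F^s)^{1/s}$, and let $\mathcal U(X)$ be the set of the $2d$ points $m\pm A_0e_j/\omega$.

The stage maintains a set $K$ and a convex lower model $M$, starting from $K=K_0$ and $M\equiv f(0)-1$. The *master problem* minimizes $\Phi=M^\sharp+\Psi$ over $\mathcal Z(K)$, where
$$M^\sharp(X)=\max_{u\in\mathcal U(X)}M(u),\qquad 
\Psi(X)=\frac1{1000}\left[\frac{\|X\|_p^2}{R^2}+\frac{\|X_0\|_F^2}{R_0^2}-\frac{V(X)}\Lambda\right],$$
$$V(X)=\frac1r\operatorname{avg}_i\ln\det(I+A_i)+\frac1d\ln\det(I+A_0),\qquad p=1+\frac1\Lambda .$$
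This is a convex program, and solving it requires no queries.

### D. TWO SAMPLED CUTS

*Screening.* A *probe* of component $i$ at $X$ draws $g\sim\mathcal N(0,I)$, sets $y=X_i[g/\omega]$, and queries at $y/2$. The probe *fails* if $h_i(y/2)>\theta$. Let $\pi(X)$ be the probability that $i\notin J$ and the probe fails, when $i$ is uniform.

For such a failing pair $(i,g)$, let $\nu$ be the unit vector along the returned subgradient of $h_i$, and put
$$c_{i,g}(x)=\big(\nu^T(P_ix-y/2)\big)_+ .$$
For all other pairs put $c_{i,g}=0$. Let $c=\mathbb E\,c_{i,g}$.

*Objective.* For $u\in\mathcal U(X)$, let $\tau_i$ be the returned tangent of $h_i$ at $P_iu/2$. If $i\notin J$ and $\|\nabla\tau_i\|>\lambda$, *clip* it by setting $\tilde\tau_i=\lambda\tau_i/\|\nabla\tau_i\|$. Otherwise set $\tilde\tau_i=\tau_i$. Since $h_i\ge0$, we have $\tilde\tau_i\le h_i$, and hence
$$\chi_u:=\ell+\operatorname{avg}_i\tilde\tau_i\circ P_i\le f .$$

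We estimate $\pi$, $c$ and $\chi_u$ by means over fresh independent samples of size $\lceil Cd\Lambda(\lambda R_0/q)^2\rceil$. The terms of $\chi_u$ with $i\in J$ are computed exactly. Estimates carry a hat.

### E. LAZY TESTS

A stage accepts states $X^1,\dots,X^T$. Put $X^0=0$ and $S^a=X^1+\dots+X^a$. A *test* of component $i$ at index $a\ge1$ makes $\Lambda$ probes at $X^a$ and $\Lambda$ probes at $S^a/a$. It fails if any of these probes fails.

Among the dyadic subintervals $(a,b]$ of $(0,T]$ that contain $t$, take the largest one with
$$\sum_{a<s\le t}\|X_i^s-X_i^a\|_F\le T/8,\tag{2}$$
and denote its left endpoint by $a_i(t)$. The interval $(t-1,t]$ always qualifies, by Lemma 1 below.

---

**Algorithm 1** (one stage; run $n$ stages and return the final origin)

1. Query all components at $0$, and initialize $K$ and $M$.
2. For $t=1,\dots,T$:
   - (a) Let $X$ solve the master problem.
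   - (b) If $\hat\pi(X)\ge3q/2$, replace $K$ by $K\cap\{\hat c\le q/20\}$ and go to (a).
   - (c) If $\hat\chi_u(u)>M^\sharp(X)+1/4$ for some $u\in\mathcal U(X)$, replace $M$ by $\max\{M,\hat\chi_u-1/64\}$ and go to (a).
   - (d) Accept $X^t=X$. Test each $i\notin J$ at index $a_i(t)$, unless this index is $0$ or has already been tested for $i$. Add to $J$ every $i$ whose test fails.
3. Let $\bar X=S^T/T=(\bar m,\bar A_0,\dots,\bar A_N)$, and put
$$z=\frac{\bar m}4,\qquad F_0=\frac{I+\bar A_0}{16\omega\sqrt d},\qquad F_i=\frac{[\,I+\bar A_i,\;P_i(I+\bar A_0)\,]}{16\omega}.$$
4. Substitute $x=z+F_0\tilde x$ in $\mathbb R^d$ and $y=P_iz+(F_iF_i^T)^{1/2}\tilde y$ in $\mathbb R^{r_i}$. Multiply all values by $16/15$.

---

The run is aborted if it exceeds the query bound of Theorem 1 or if $K$ becomes empty.

## III. CONVERGENCE RESULTS

The method is unaffected by adding a constant to $f$, so we take $f^*=0$. By (S1), $\ell\le1$ on $\mathbb B$ and $\ell(0)\ge0$. Hence $\|\nabla\ell\|\le1$ and $\ell(x)\ge-\|x\|$. Moreover, for $i\notin J$, property (S3) shows that every affine minorant $\tau$ of $h_i$ satisfies
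$$\tau(b)\le\theta-(1-\|b\|)\,\|\nabla\tau\|\qquad(\|b\|\le1).\tag{3}$$

We first identify the event on which the analysis takes place.

For a failing pair, (S3) places $\mathbb B$ in the half-space $\{w:\nu^T(w-y/2)\le0\}$. Therefore
$$\nu^Ty/2\ge1,\qquad 0\le c_{i,g}\le R_0\ \text{ on }K_0.\tag{4}$$
Each sampled function $\tilde\tau_i\circ P_i$ is $\lambda$-Lipschitz, nonpositive at $0$ and nonnegative at $u/2$. Its absolute value on $K_0$ is therefore at most $2\lambda R_0$. By Hoeffding's inequality and a net of $K_0$, each estimate is within $q/40$ of its target, uniformly on $K_0$, except with probability $e^{-\Lambda}$.

Call component $i$ *certified at $a$* if
$$h_i(Y_i[\xi]/2)\le\theta\qquad\text{for }Y\in\{X^a,\ S^a/a\}\text{ and all }\|\xi\|\le1/\omega .$$
Every component is regarded as certified at $0$. Suppose the inequality is violated at some $Y$ and $\xi$, and let $v$ be a subgradient of $h_i$ at $Y_i[\xi]/2$. A probe at $Y$ fails whenever $v^T(Y_i[g/\omega]-Y_i[\xi])\ge0$. This has probability at least $\Pr(\mathcal N(0,1)\ge1)>0.15$. So an uncertified component passes its test with probability at most $e^{-0.15\Lambda}$.

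Let $\mathcal E$ be the event that all estimates are accurate and that no uncertified component passes a test. The query limit allows only polynomially many estimates and tests. Hence $\Pr(\mathcal E)\ge0.8$. Lemmas 1–5 hold on $\mathcal E$, for a stage that starts with (S1)–(S3).

**Lemma 1.** Throughout the stage, $M\le f$ on $K_0$, and $K$ contains every $x\in K_0$ with $f(x)\le1$. Every state satisfies
$$\|X_i\|_F\le2R_0,\qquad \|X\|_1\le2R,\qquad \mathcal U(X)\subseteq K .$$
Every master solution satisfies $-1\le M^\sharp(X)\le1/16$. The optimal value of the master problem increases by at most $2$ in total. If $X$ is a master solution and $X'$ is a later one, the optimal value increases between them by at least
$$\frac{\|X'-X\|_1^2}{1000\Lambda R^2}+\frac{\|X_0'-X_0\|_F^2}{1000R_0^2}.\tag{5}$$

*Proof:* The inequality $M\le f$ follows from $\hat\chi_u-1/64\le\chi_u\le f$.

Let $x\in K_0$ satisfy $f(x)\le1$. Then $\operatorname{avg}_ih_i(P_ix)\le2R_0$, so $h_i(P_ix)>\theta$ for at most a fraction $2R_0/\theta$ of the components. For the remaining components $c_{i,g}(x)=0$. By (4), $c(x)\le2R_0^2/\theta=q/40$. Thus $\hat c(x)\le q/20$, and $x$ is never removed from $K$.

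For an atom we have
$$\|X_i\|_F^2=\|P_im\|^2+2\|P_i\delta\|^2\le\|P_ix\|^2+\|P_ix'\|^2 .$$
Also $\|X_0\|_F\le R_0$, $\|A_i\|\le R_0$, and $\mathcal U(X)$ lies on the segment $[x,x']$. The stated bounds for states follow by convexity.

Since $(2R_0)^{1/\Lambda}\le e$, we obtain $\|X\|_p\le6R$. In addition, $0\le V\le2\Lambda$. Hence $-0.002\le\Psi\le0.037$, and $\Psi$ varies by less than $1/16$. Comparison with the atom of $(x^*,x^*)$ gives $M^\sharp(X)\le1/16$. Together with $M\ge-1$, this bounds the total increase.

Finally, $K$ only shrinks and $M$ only grows. By the inequality of Ball, Carlen and Lieb [17], $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex with respect to $\|\cdot\|_p$ for $1<p\le2$. The other terms of $\Phi$ are convex. Optimality of $X$ and the inequality $\|\cdot\|_1\le\|\cdot\|_p$ give (5). ∎

The next lemma counts the cuts. The number of objective cuts must not depend on $q$, because each objective step queries all of $J$. Define the capped objective
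$$f^J(x)=\ell(x)+\frac1N\sum_{i\in J}h_i(P_ix)+\frac1N\sum_{i\notin J}\min\{h_i(P_ix),\,2\theta R_0\}.$$

**Lemma 2.** A stage makes at most $C\Lambda R^2/q^2$ screening cuts and at most $CR_0^4$ objective cuts. Every accepted state satisfies $\pi(X)\le2q$ and $f^J(u/2)\le7/8$ for all $u\in\mathcal U(X)$. Here $J$ is the exceptional set at the time of acceptance.

*Proof:* Suppose a screening cut is made at $X$. Then $\pi(X)\ge q$, and $c\le3q/40$ on the new set $K$.

Let $X'$ be the atom of $x,x'$ in the new $K$, and put $y'=X'_i[g/\omega]$. Then $y'=P_i(m'+\zeta\delta')$, where $\zeta$ is a centered Gaussian variable with variance at most $2/\Lambda$. For a failing pair it follows that
$$\big(\nu^T(y'-y/2)\big)_+\le c_{i,g}(x)+c_{i,g}(x')+R_0(|\zeta|-1)_+ .$$
Taking expectations, with zero assigned to nonfailing pairs, bounds the left side by
$$3q/20+R_0e^{-\Lambda/4}\le q/4 .$$
By convexity this bound holds for every $X'\in\mathcal Z(K)$. For $X'=X$, the same expectation is at least $q$ by (4). Therefore
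$$\|X-X'\|_1\ge\mathbb E\|y-y'\|\ge3q/4,$$
and (5) bounds the number of screening cuts.

Now suppose an objective cut is made at $u$, and put $\alpha=\chi_u(u)-M^\sharp(X)\ge15/64$. Since $\chi_u\le1$ on $\mathbb B$, we have $\chi_u(0)\le1-\|\nabla\chi_u\|$. Also $\chi_u(u/2)\ge\ell(u/2)\ge-R_0/2$. The identity $\chi_u(u)=2\chi_u(u/2)-\chi_u(0)$ then gives
$$\|\nabla\chi_u\|\le\alpha+2R_0 .$$
Let $X'$ be the next master solution, and let $u'\in\mathcal U(X')$ correspond to $u$. If the optimal value rises by at most $1/16$, then $\chi_u(u')\le M^\sharp(X)+10/64$. Consequently
$$\sqrt2\,\|X_0-X_0'\|_F\ge\|u-u'\|\ge\frac{\alpha-10/64}{\alpha+2R_0}\ge\frac1{40R_0}.$$
In either case the value rises by at least $1/(CR_0^4)$, which bounds the number of objective cuts.

At acceptance, $\pi(X)\le2q$ and $\chi_u(u)\le1/2$. Since $\chi_u(0)\le1$, we get $\chi_u(u/2)\le3/4$. For every $i$,
$$\tilde\tau_i(P_iu)\ge-\tilde\tau_i(0)\ge0 .$$
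For clipped $i$, inequality (3) gives $-\tilde\tau_i(0)\ge\lambda-\theta\ge\lambda/2$. As $\operatorname{avg}_i\tilde\tau_i(P_iu)\le2R_0$, at most a fraction $4R_0/\lambda$ of the tangents are clipped. Unclipped tangents are exact at $P_iu/2$. Hence
$$f^J(u/2)\le\frac34+\frac{4R_0}\lambda\cdot2\theta R_0\le\frac78 .\qquad∎$$

We now count the tests. Although a stage accepts $T$ states, a typical component is tested far fewer times.

**Lemma 3.** A stage makes at most $CN(R^2\Lambda)^{1/3}$ tests.

*Proof:* Call a dyadic interval $(a,b]$ *bad for $i$* if (2) fails with $t=b$. If $a_i(t)\ne0$, the interval defining $a_i(t)$ has a bad parent. So component $i$ has at most twice as many tests as bad intervals.

Let $\Phi^t$ be the optimal value when $X^t$ is accepted, and put $\Phi^0=\Phi^1-1$. By (5), and by $\|X^s\|_1\le2R$ in the case $a=0$,
$$\|X^s-X^a\|_1\le R\sqrt{1000\Lambda(\Phi^b-\Phi^a)}\qquad(a<s\le b).$$
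Moreover, $\Phi^T-\Phi^0\le3$.

Consider the dyadic level with $k$ intervals. By the Markov and Cauchy–Schwarz inequalities, the average over $i$ of the number of bad intervals at this level is at most
$$\frac8k\sum_{(a,b]}R\sqrt{1000\Lambda(\Phi^b-\Phi^a)}\le440R\sqrt{\Lambda/k}.$$
It is also at most $k$. Summing the smaller of these two bounds over $k=1,2,4,\dots$ gives $C(R^2\Lambda)^{1/3}$. ∎

These few tests suffice to control the average of all accepted states.

**Lemma 4.** We have $f\le15/16$ on $z+F_0\mathbb B$. If $i\notin J$ at the end of the stage, then $h_i\le\theta$ on $P_iz+4F_i\mathbb B$.

*Proof:* Let $J_t$ be the exceptional set when $X^t$ is accepted, and let $\sigma_i$ be the number of $t$ with $i\notin J_t$.

Suppose $\sigma=\sigma_i\ge1$. Then $i$ is certified at $a=a_i(\sigma-1)$, where we put $a_i(0)=0$. Write
$$S^\sigma=S^a+(\sigma-1-a)X^a+\Big[\sum_{a<s<\sigma}(X^s-X^a)+X^\sigma\Big].$$
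By (2), the $i$th view of the bracket has Frobenius norm at most $T/8+2R_0\le3T/16$. Hence, for every $\|\xi\|\le1/\omega$,
$$\sum_{t\le\sigma}\tfrac12X_i^t[\xi]=w_1+\dots+w_\sigma+e,\qquad h_i(w_j)\le\theta,\quad \|e\|\le T/4.\tag{6}$$
One of the $w_j$ is $0$, and the others come from the certification at $a$.

Fix $j$, a sign, and a point $b\in\mathbb B/4$. Put
$$u_t=m^t\pm A_0^te_j/\omega,\qquad x=\frac b2+\frac1{2T}\sum_{t=1}^T\frac{u_t}2 .$$
Let $\tau_i$ now denote a tangent of $h_i$ at $P_ix$. Since tangents are affine,
$$f(x)=\frac12\Big[\ell(b)+\operatorname{avg}_i\tau_i(P_ib)\Big]+\frac1{2T}\sum_{t=1}^T\Big[\ell(u_t/2)+\operatorname{avg}_i\tau_i(P_iu_t/2)\Big].\tag{7}$$

Suppose $\sigma_i\ge1$ and $\|\nabla\tau_i\|>4\theta$. Then (3) and (6) give
$$\tau_i(P_ib)+\frac1T\sum_{t\le\sigma_i}\tau_i(P_iu_t/2)\le\Big(\theta-\tfrac34\|\nabla\tau_i\|\Big)+\Big(\theta+\tfrac14\|\nabla\tau_i\|\Big)\le0 .$$
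These terms can therefore be dropped from (7).

Every remaining tangent value is at most the corresponding value of $h_i$. If $i\notin J_t$ and $\|\nabla\tau_i\|\le4\theta$, we also have $\tau_i(P_iu_t/2)\le2\theta R_0$, because $\tau_i(0)\le0$. Using $h_i\ge0$ for the dropped terms, (S1) and Lemma 2 yield
$$f(x)\le\frac12f(b)+\frac1{2T}\sum_{t=1}^Tf^{J_t}(u_t/2)\le\frac{15}{16}.$$
The convex hull of all such points $x$ contains $z+\bar A_0\mathbb B/(4\omega\sqrt d)+\mathbb B/8$. This set contains $z+F_0\mathbb B$, which proves the first claim.

If $i\notin J$ at the end, then $\sigma_i=T$. For $\|\xi\|\le1/\omega$ and $\|b\|\le3/4$, relation (6) gives
$$\tfrac14\bar X_i[\xi]+\tfrac12b=\frac12\cdot\frac1T\sum_jw_j+\frac12\Big(\frac eT+b\Big).$$
By convexity and (S3), $h_i\le\theta$ at this point. Since $\|[I,P_i]\|\le\sqrt2$, such points cover $P_iz+4F_i\mathbb B$. ∎

It remains to locate $x^*$ in the new coordinates. The determinant term makes the radius $R$ proportional to the rank, up to logarithms, whatever the dimension.

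**Lemma 5.** The next stage starts with (S1)–(S3).

*Proof:* Property (S1) follows from Lemma 4 and the rescaling of values.

For (S3), let $i\notin J$. We have $0\le h_i\le\theta$ on $P_iz+4F_i\mathbb B$, a set symmetric about $P_iz$. The remainder of $\varphi_i$ after any linearization at $P_iz$ is therefore at most $2\theta$ on this set. By convexity it is at most $\theta/2$ on $P_iz+F_i\mathbb B$. After rescaling it is still at most $\theta$.

The new maps are $(F_iF_i^T)^{-1/2}P_iF_0$. They have norm at most one, because $P_iF_0F_0^TP_i^T\preceq F_iF_i^T$.

For the rest of (S2), put $v_i=P_i(x^*-z)$ for $0\le i\le N$. By Lemmas 1 and 4, both $x^*$ and $z$ belong to $K$ throughout the stage. Their atom $Y$ is thus feasible in every master problem, and $M^\sharp(Y)\le1$.

The convex function $\Phi+V/(1000\Lambda)$ is larger at $Y$ than at $X^t$ by at most $3$. Optimality of $X^t$ therefore bounds the derivative of $V$ at $X^t$, in the direction $Y-X^t$, by $3000\Lambda$. Define
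$$\beta_i(A)=\frac{v_i^T(I+A)^{-1}v_i}{\|v_i\|},$$
with $\beta_i=0$ if $v_i=0$. The matrices of $Y$ are $\Gamma(v_i)/2$, and $\operatorname{tr}((I+A)^{-1}A)$ is at most the order of $A$. Hence
$$\frac1r\operatorname{avg}_i\beta_i(A_i^t)+\frac1d\beta_0(A_0^t)\le2(3000\Lambda+2)\le7000\Lambda .$$
Each $\beta_i$ is convex, so the same inequality holds with $\bar A_i$ in place of $A_i^t$.

Since $I+\bar A_i\succeq I$, we have $\|(I+\bar A_i)^{-1}v_i\|^2\le\beta_i(\bar A_i)\|v_i\|$. Also $\operatorname{avg}_i\|v_i\|\le2R$ and $\|v_0\|\le2R_0$. By Cauchy–Schwarz,
$$\operatorname{avg}_i\|(F_iF_i^T)^{-1/2}v_i\|\le16\omega\sqrt{7000\Lambda r\cdot2R}\le R,$$
$$\|F_0^{-1}v_0\|\le16\omega\sqrt d\,\sqrt{7000\Lambda d\cdot2R_0}\le R_0 .$$
These are the two conditions defining the new set $K_0$. ∎

We can now state the main result.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 returns an $\epsilon$-solution with probability at least $2/3$. It makes at most
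$$C\Big(N\,r^{2/3}\Lambda^3n+(d\Lambda n)^C\Big)$$
queries, where $n=O(\log(2/\epsilon))$ and $\Lambda=O(\log(2Ndn))$.

*Proof:* On $\mathcal E$, Lemma 5 propagates (S1)–(S3) through all stages. The final origin has error at most $2LD(15/16)^n\le\epsilon LD$. It remains to count the queries.

The anchors cost $Nn$ queries. By Lemma 3, the tests cost at most
$$CNn\Lambda(R^2\Lambda)^{1/3}\le CNr^{2/3}\Lambda^3n .$$
By Lemma 2, all samples together cost at most $(d\Lambda n)^C$.

To bound $|J|$, imagine that the Gaussian vectors for all tests at index $a$ are drawn when $X^a$ is accepted, whether or not they are later used. By convexity, a probe at $S^a/a$ can fail only if the same vector gives a failure at one of $X^1,\dots,X^a$. Lemma 2 then shows that, as long as $\mathcal E$ has not been violated, the expected number of nonexceptional components that would fail at index $a$ is at most $4\Lambda TqN$.

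Summing over all indices and stages gives
$$\mathbb E\big[|J|\,\mathbf 1_{\mathcal E}\big]\le4\Lambda T^2nqN .$$
By Markov's inequality, with probability at least $0.7$ the event $\mathcal E$ holds and $|J|\le C\Lambda N/R_0^5$.

There are at most $n(T+CR_0^4)$ objective steps, and each makes $2d|J|$ queries to exceptional components. Their total cost is at most $CnNd\Lambda/R_0\le CnN$. ∎

*Remark.* The theorem involves only the average rank. A regularizer or prior, as in the Bayesian example of [1], can be included as one further component of rank $d$.

## IV. LOWER BOUNDS

Both bounds apply to arbitrary randomized methods that succeed with probability at least $2/3$ on every instance and for every valid subgradient oracle. Throughout this section, $x_0=0$, $r\ge2$, $\epsilon=1/(Nr^{10})$, and $\gamma=C_1\sqrt{\ln(Nr)}$ for a large absolute constant $C_1$.

### A. KNOWN SUBSPACES

**Theorem 2.** Let $d\ge r$ and $8\le N\le e^{r/C}$. Finding an $\epsilon$-solution under Assumptions 1 and 2 requires $\Omega\big(N\sqrt{r/\ln(Nr)}\big)$ queries.

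*Proof:* Let every $P_i$ select the first $r$ coordinates, and work in $\mathbb R^r$. Put $k=\lfloor\sqrt r/(2\gamma)\rfloor$. Draw a uniformly random orthonormal system $v_1,\dots,v_k$ and independent uniform indices $i_1,\dots,i_k$. For $0\le j\le k$, define the norm
$$\|x\|_{(j)}=\max\big\{w^Tx:\ \|w\|\le\gamma/\sqrt r,\ \ |v_l^Tw|\le\gamma^2/r\ \text{ for }l\le j\big\},$$
and let $w_j(x)$ be its maximizer of least Euclidean norm. Define the *links*
$$b_1(x)=3k-v_1^Tx,\qquad b_l(x)=(v_{l-1}-v_l)^Tx-3\quad(2\le l\le k),$$
and set
$$f_i(x)=\max\Big\{0,\ \ 2\|x\|_{(k)}-2,\ \ \max_{l:\,i_l=i}b_l(x)\Big\}.$$
The oracle returns the gradient of the first active link, if there is one. Otherwise it returns $2w_k(x)$ when $\|x\|_{(k)}>1$, and $0$ when $\|x\|_{(k)}\le1$.

The point $x^*=3k\sum_lv_l$ has $\|x^*\|_{(k)}\le3k^2\gamma^2/r\le1$, so $f(x^*)=0$. We may take $L=2$ and $D=r$.

Simulate the method with a level $j$, initially $0$. At a query to component $i$, increase $j$ as long as $i_{j+1}=i$. Then answer using only $\|\cdot\|_{(j)}$ and the first $j$ links.

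Given the simulation so far, each $v_l$ with $l>j$ is uniform on the unit sphere of $\{v_1,\dots,v_j\}^\perp$. Let $x^\perp$ be the projection of the query onto this space. Suppose the method makes at most $Nk/32$ queries. By concentration on the sphere, with probability at least $0.9$ we have
$$|v_l^Ty|\le\gamma\|y\|/\sqrt r\qquad\text{for all }l>j\text{ and }y\in\{w_j(x),\,x^\perp\},$$
at every query and at the output.

On this event $w_k(x)=w_j(x)$, and $|v_l^Tx|\le\|x\|_{(j)}=\|x\|_{(k)}$ for $l>j$. Thus every link with $l\ge j+2$ is strictly inactive. Link $j+1$ belongs to another component. The simulated answers are therefore the true ones.

At each level the next index is uniform and independent of the past. With conditional probability at least $3/4$, at least $N/8$ queries end at that level. By Markov's inequality, with probability at least $2/3$ the level $k$ is not reached within $Nk/32$ queries.

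In that case the output satisfies $v_k^Tx\le\|x\|_{(k)}$. If $\|x\|_{(k)}\ge2$, then $f(x)\ge2$. Otherwise
$$\sum_lb_l(x)=3-v_k^Tx\ge1,$$
so $f(x)\ge1/(Nk)>\epsilon LD$. The method fails with probability greater than $1/2$. ∎

### B. UNKNOWN SUBSPACES

We now withhold the maps $P_i$. A query $(i,x)$ returns $f_i(x)$ and a subgradient in $\mathbb R^d$.

**Theorem 3.** Let $d\ge r^9$ and $r^{19}\le N\le e^{r/C}$. Suppose that Assumption 2 holds and that each $P_i$ is unknown and has at most $r$ rows, which are orthonormal. Finding an $\epsilon$-solution requires $\Omega(Nr/\ln r)$ queries.

*Proof:* The hypotheses force $r$ to be large. Put $k=\lfloor r/(4\ln r)\rfloor$ and $m=r^8$. We use $(k+1)m\le d$ coordinates, arranged in layers $0,\dots,k$ of size $m$.

*The instance.* For each coordinate $a$ in a layer below $k$, draw independently a uniform component $\mathrm{host}(a)$ and a uniform coordinate $\mathrm{next}(a)$ in the following layer. The *link* of $a$ is
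$$b_a(x)=x_a-x_{\mathrm{next}(a)}-1 .$$
Fix $a_0$ in layer $0$, and let $a_{l+1}=\mathrm{next}(a_l)$. We refer to the link of $a_l$ as link $l$.

Give each component $r-2$ independent standard Gaussian vectors $g_{i,j}$, and put
$$\mu_i(x)=\max_j|g_{i,j}^Tx|,\qquad B=\gamma(2k+2)\sqrt{k+1},$$
$$f_i(x)=(2k+2-x_{a_0})_++\max\Big\{0,\ \ 8(\mu_i(x)-B),\ \ \max_{a:\,\mathrm{host}(a)=i}b_a(x)\Big\}.$$
The oracle uses the first active affine piece in a fixed order. Let $x^*$ equal $2k+2$ on $a_0,\dots,a_k$ and zero elsewhere.

With probability at least $0.95$, no component hosts two links, $\mu_i(x^*)\le B$ for all $i$, and all components are $r^5$-Lipschitz. Then every rank is at most $r$ and $f(x^*)=0$. We may take $L=r^5$ and $D=r^2$, so that $\epsilon LD<1/N$.

Append to the method a final pass that queries all components at its output. Suppose the total number of queries is at most $Q=Nk/100$.

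*The Gaussian terms hide the links.* We claim that, with probability at least $0.99$,
$$\mu_i(x)\ge\|x\|/2\quad\text{at each of the first $k$ queries to each component }i.\tag{8}$$
Condition on everything except the vectors of component $i$. Its earlier answers are determined by the indices that attained the maximum in $\mu_i$ and by the corresponding vectors. For each of the at most $r^k$ index sequences, the resulting next query is independent of at least $r/2$ remaining vectors. Each of these has $|g^Tx|<\|x\|/2$ with probability at most $0.4$. The total failure probability is at most $Nk\,r^k\,0.4^{r/2}\le0.01$.

Associate a set $A$ with each query. Let $A=\{a:|x_a|\ge1/2\}$ if $\|x\|<4B$, and let $A=\emptyset$ otherwise. Then $|A|\le64B^2\le r^4$.

Say that a query to $i$ *finds* a link hosted at $i$ if the link has an endpoint in $A$, or if $i$ has already been queried $k$ times. Under (8), unfound links are strictly inactive. Indeed, either both endpoints lie outside $A$, in which case $b_a(x)<0$, or $\|x\|\ge4B$, in which case $8(\mu_i(x)-B)\ge2\|x\|>b_a(x)$. We may therefore analyze the simulation that answers using found links only.

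An output with $f(x)<1/N$ has $\|x\|<4B$, by (8) applied to a component queried fewer than $k$ times. It also satisfies $x_{a_0}>2k+1$ and $x_{a_{l+1}}>x_{a_l}-2$. Thus all $a_l$ lie in $A$, and the final pass finds links $0,\dots,k-1$. We show that this is unlikely.

*Few links are found cheaply.* The *$l$-run* is the simulation with link $l$ deleted. It is independent of $\mathrm{host}(a_l)$ and $\mathrm{next}(a_l)$. Its queries agree with those of the full simulation up to and including the query that finds link $l$.

Call link $l$ *cheap* if it is first found in one of the following ways.

- Its host has already been queried $k$ times. This has probability at most $Q/(kN)=0.01$.
- It is found by one of the first $\lfloor N/10\rfloor$ queries with $a_l\in A$. This has probability at most $0.1$.
- It is found by a query with $a_{l+1}\in A$. This has probability at most $Qr^4/(Nm)\le0.01$.

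Each bound follows by fixing the $l$-run and then drawing the deleted link. By Markov's inequality, with probability at least $0.76$ fewer than $k/2$ links are cheap.

*The other links cannot be pursued in parallel.* Count the pairs consisting of a query and an index $l$ such that $a_l\in A$ and link $l$ was not found before that query. If all $k$ links are found and fewer than $k/2$ are cheap, there are more than $Nk/20=5Q$ such pairs.

For a given query, let $j$ be the first index whose link is still unfound. At most $Q$ pairs have $l=j$. A pair with $l>j$ involves a query of the $j$-run, and in that run $a_{j+1}$ is uniform.

Let $Z_j(b)$ count the coordinates of layer $j+1$ whose path passes through $b$. Going back one layer replaces such a count $Z$ by a $\mathrm{Bin}(m,Z/m)$ variable. Hence $\mathbb E Z_j(b)^2\le k$. By Cauchy–Schwarz, one query of the $j$-run contributes in expectation at most
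$$\frac1m\,\mathbb E\sum_{b\in A}Z_j(b)\le\frac{r^2}m\sqrt{km\cdot k}=\frac k{r^2}.$$
The expected number of pairs with $l>j$ is therefore at most $Qk^2/r^2\le Q/10$. With probability at least $0.9$, there are at most $2Q$ pairs altogether.

The success probability is thus at most $0.05+0.01+0.24+0.1<2/3$. A successful method needs more than $Q-N=\Omega(Nr/\ln r)$ queries. ∎

Take $d=r^9$, and let $N$ be a sufficiently large fixed power of $r$. At accuracy $\epsilon=1/(Nr^{10})$, Theorems 1 and 3 then apply to the same class of problems. Its complexity is $\tilde O(Nr^{2/3})$ when the maps are given and $\tilde\Omega(Nr)$ when they are not.

## V. CONCLUSION

For sums with sufficiently many convex components, a method need not learn each component in all of its directions. If the subspaces are known, shared rank-one matrices and lazy random tests reduce the work to $\tilde O(r^{2/3})$ passes. If the subspaces must be inferred from the oracle, as in black-box incremental SR1, nearly $r$ passes are unavoidable in the parameter range of Theorem 3.

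Three questions remain. The first is the exact exponent for known subspaces, which lies between $1/2$ and $2/3$. The second is how far the additive polynomial in $d$ can be reduced. The third is whether the master problem can be replaced by one with an efficient implementation.
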